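# Minimax Rates in Group Distributionally Robust Optimization via Gaussian Design Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the sample complexity of group distributionally robust optimization (GDRO) with bounded convex Lipschitz losses. We first allow an arbitrary uncertainty set $Q$ of mixtures of the $K$ groups. For target accuracy $\epsilon\lesssim 1/K$, the minimax sample complexity is
$$\Theta\!\left(\frac{D^2G^2+W(Q)+(1+V(Q))\ln(1/\delta)}{\epsilon^2}\right).$$
Here $W(Q)$ and $V(Q)$ are the squared Gaussian width and squared diameter of $Q$ under the best allocation of samples. The upper bound uses one linear optimization over $Q$ per round, and the lower bound holds for every $Q$ and every adaptive learner.

We then settle standard GDRO with no restriction linking $\epsilon$ and $K$. Its sample complexity is
$$\Theta\!\left(\frac{D^2G^2+K\ln\big(\min\{K,\,DG/\epsilon\}/\delta\big)}{\epsilon^2}\right).$$
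The $\ln K$ factor in existing upper bounds is therefore necessary at high precision, but it stops growing once $K$ exceeds $DG/\epsilon$.

## 1 Introduction

A model trained on data from several subpopulations may be deployed where their proportions are different. GDRO guards against this by minimizing the largest risk over a set of plausible proportions. The set expresses what the practitioner wants protection from. It may contain every single group [19], every sufficiently large union of groups, or all small perturbations of the training mixture [14, 20].

Formally, let $R_i(\theta)$ be the risk of hypothesis $\theta\in\Theta$ on group $i$, and let $Q$ be a subset of the probability simplex $\Delta_K$. The learner solves
$$\min_{\theta\in\Theta}\max_{q\in Q}\sum_{i=1}^K q_iR_i(\theta)$$
to accuracy $\epsilon$, with failure probability $\delta$, by drawing samples from groups of its choice. Standard GDRO is the case $Q=\Delta_K$.

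Suppose $\Theta$ has radius $D$ and the loss is $G$-Lipschitz. For standard GDRO at constant confidence, the known bounds are $\Omega((D^2G^2+K)/\epsilon^2)$ [20] and $O((D^2G^2+K\ln K)/\epsilon^2)$ [9, 23]. Nguyen, Mehta and Guzmán [16] start from these bounds and ask when the price of $K$ can be avoided. They show that it can be when a few groups dominate the others at every hypothesis. Two questions remain. What is the minimax rate itself? For a general uncertainty set, what quantity takes the place of $K$?

### 1.1 Contributions and Techniques

We answer both questions. Section 2.1 defines $W(Q)$ and $V(Q)$, and we write
$$\Gamma=D^2G^2+W(Q)+(1+V(Q))\ln(1/\delta).$$

**Table 1.** Main results.

| Uncertainty set | Sample complexity | Restriction linking $\epsilon$ and $K$ |
|---|---|---|
| Any $Q$ | $O(\Gamma/\epsilon^2+K\ln(K/\delta))$ (Theorem 3.3) | None |
| Any $Q$ | $\Theta(\Gamma/\epsilon^2)$ (Theorem 3.5) | $\epsilon\le c/K$ suffices |
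| $\Delta_K$ | $\Theta\Big(\frac{D^2G^2+K\ln(\min\{K,DG/\epsilon\}/\delta)}{\epsilon^2}\Big)$ (Theorem 4.1) | None |

The width $W(Q)$ has order $K\ln K$ for standard GDRO, $K\ln(K/k)$ for the average of the $k$ worst groups, and $\rho K$ for a $\chi^2$ ball of radius $\rho\le1$. It can be exponentially smaller than $K$ even when $Q$ is full-dimensional: for monotone weights it has order $\ln K\ln\ln K$.

**Upper bound.** We use the two-player game approach, with a max-player that explores according to a fixed design and follows a perturbed leader. Each observation uses up one Laplace variable of the perturbation. An identity for the Laplace density then gives a pathwise regret bound that depends on $Q$ only through its width.

**Lower bound.** Adaptive sampling can beat Gaussian width in other problems. For example, median elimination finds a nearly worst group without a $\ln K$ factor [7]. We construct instances where the optimal hypothesis equalizes all the risks, so no group can be eliminated. The excess risk becomes an estimation error in an asymmetric seminorm. The main step is to center this seminorm so that estimation is hard under all allocations at once.

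**Many groups.** To remove $\ln K$ when $K$ is large, we store one small sample per group and reuse it throughout the optimization. The trajectory depends only on the few groups that are selected for an update. This lets us take a union bound over those groups alone.

### 1.2 Related Works

The stochastic saddle-point approach goes back to Nemirovski et al. [15] and was developed for GDRO in [9, 19, 20, 23]. General uncertainty sets appear in Mohri et al. [14] and Soma et al. [20]. We know of no earlier matching bounds for general $Q$.

Soma et al. also state an in-expectation upper bound without $\ln K$, based on Tsallis entropy. Regret bounds against a fixed comparator do not suffice here, because the worst group depends on the run (see [23]), and [16] treats the logarithm as unresolved. Theorem 4.1 shows that the logarithm-free bound cannot hold for the expected optimality gap.

For finite hypothesis classes $\mathcal H$, Haghtalab et al. [9] prove a lower bound containing $K\ln(\min\{K,\ln|\mathcal H|\}/\delta)$ and an upper bound containing $K\ln(K/\delta)$. The lower bound in Theorem 4.1 is close to theirs and to the subset-selection bound of [12]. Its upper bound is the main new part. VC classes are treated in [10, 17, 24].

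Katz-Samuels et al. [13] optimize Gaussian width over designs for pure exploration in linear and combinatorial bandits. Their lower bound in terms of width concerns a non-interactive estimator.

Our max-player builds on perturbed leaders [11], random playout [5, 18] and decoupled exploration [2]. Section 4 draws on tests with growing sample sizes [1, 7], holdout reuse [6] and stable compression [4].

## 2 Problem Setup

Let $\Theta\subset\mathbb R^n$ be compact and convex, and let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a loss.

**Assumption 2.1.** Every $\theta\in\Theta$ satisfies $\|\theta\|_2\le D$. For each $z$, the function $\ell(\cdot,z)$ is convex and $G$-Lipschitz. Also $DG\ge1$.

There are $K\ge2$ unknown distributions $\mathcal P_i$ on $\mathcal Z$. Let $R_i(\theta)=\mathbb E_{z\sim\mathcal P_i}\ell(\theta,z)$ and $R=(R_1,\dots,R_K)$. The set $Q\subseteq\Delta_K$ is known, nonempty, compact and convex. Writing $h_A(x)=\max_{a\in A}\langle a,x\rangle$, we define
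$$\mathcal L(\theta)=h_Q(R(\theta)),\qquad \mathrm{err}(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*),$$
where $\theta^*$ minimizes $\mathcal L$.

A learner knows $\Theta$ and $\ell$. It adaptively chooses groups, receives independent samples from them, and outputs $\hat\theta\in\Theta$. The *minimax sample complexity* $N_Q(\epsilon,\delta)$ is the least $T$ with the following property. For every $n,\Theta,\ell$ satisfying Assumption 2.1, some learner uses at most $T$ samples and achieves $\Pr(\mathrm{err}(\hat\theta)>\epsilon)\le\delta$ for all $\mathcal P_1,\dots,\mathcal P_K$.

Throughout, $\epsilon$ and $\delta$ are below a sufficiently small universal constant. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### 2.1 Design Width

A *design* is a vector $p\in\Delta_K$ with positive entries. Put $\|x\|_{1/p}^2=\sum_ix_i^2/p_i$. Let $g$ be a standard Gaussian vector in $\mathbb R^K$, and write $g/\sqrt p$ for coordinatewise division.

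**Definition 2.2.** For a design $p$, let
$$w(p)=\mathbb E\,h_Q(g/\sqrt p),\qquad d(p)=\max_{q,q'\in Q}\|q-q'\|_{1/p}.$$
Define $W(Q)=\inf_pw(p)^2$ and $V(Q)=\inf_pd(p)^2$.

We omit $Q$ when it is clear from context.

**Lemma 2.3.**

1. If $\xi$ has independent centered Gaussian coordinates with variances at most $a/p_i$, then $\mathbb Eh_Q(\xi)\le\sqrt a\,w(p)$.
2. The functions $w$ and $d$ are convex.
3. Some design $\bar p$ satisfies $w(\bar p)^2\le4W$, $d(\bar p)^2\le4V$ and $\min_i\bar p_i\ge1/(3K)$.

Finding $\bar p$ therefore takes only convex optimization and no data.

**Proposition 2.4.** If $Q$ is permutation invariant, then $W=K(\mathbb Eh_Q(g))^2$ and $V=K\,\mathrm{diam}_2(Q)^2$. The following values hold up to universal constants.

| Uncertainty set | $W(Q)$ | $V(Q)$ |
|---|---|---|
| $\Delta_K$ | $K\ln K$ | $K$ |
| Top-$k$: $q_i\le1/k$, with $k\le K/2$ | $K\ln(K/k)$ | $K/k$ |
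| $\chi^2$ ball: $K\sum_i(q_i-1/K)^2\le\rho$, with $\rho\le1$ | $\rho K$ | $\rho$ |
| Monotone: $q_1\ge\dots\ge q_K$, with $K\ge64$ | $\ln K\ln\ln K$ | $\ln K$ |

If the groups are time periods ordered by recency, the last row asks for good performance on the latest $j$ periods, simultaneously for every $j$.

## 3 Two-Player Zero-Sum Game Approach for General Uncertainty Sets

The min-player runs projected subgradient descent with step size $\eta=D/(G\sqrt T)$:
$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\nabla\ell(\theta_t,z_t)\big).\tag{1}$$
Its regret on any sequence of at most $T$ losses is at most $3DG\sqrt T$. Suppose that, given the past, $z_t$ has law $\sum_iq_{t,i}\mathcal P_i$. The Azuma–Hoeffding inequality, applied to $\ell(\theta_t,z_t)-\ell(\theta^*,z_t)\in[-1,1]$, shows that with probability at least $1-\delta/4$,
$$\sum_t\langle q_t,R(\theta_t)-R(\theta^*)\rangle\le3DG\sqrt T+\sqrt{2T\ln(4/\delta)}.\tag{2}$$
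This remains true if some rounds are skipped before their sample is drawn.

The max-player uses the design $p=\bar p$. For a vector $b$ of nonnegative integers, let $\zeta(b)$ be a random vector with independent coordinates. Its $i$-th coordinate is $1/p_i$ times a sum of $b_i$ independent Laplace variables with density $e^{-|u|}/2$.

> **Algorithm 1: `Design-GDRO`**
>
> Choose $\theta_1\in\Theta$. Set $x_1=0$ and $b_{1,i}=\lceil2Tp_i\rceil+1$. For $t=1,\dots,T$:
>
> 1. Draw a fresh $\zeta(b_t)$ and compute $\tilde q_t\in\arg\max_{q\in Q}\langle q,x_t+\zeta(b_t)\rangle$.
> 2. Draw $j_t\sim\tilde q_t$ and $z_t\sim\mathcal P_{j_t}$. Compute $\theta_{t+1}$ by (1).
> 3. Draw $i_t\sim p$ and $z'_t\sim\mathcal P_{i_t}$. Set $\hat r_t=\ell(\theta_t,z_t')e_{i_t}/p_{i_t}$ and $x_{t+1}=x_t+\hat r_t$.
> 4. Obtain $b_{t+1}$ from $b_t$ by lowering coordinate $i_t$ by one, unless it equals one.
>
> Return $\bar\theta=\frac1T\sum_t\theta_t$.

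### 3.1 Regret of the Max-Player

Let $\Phi(x,b)=\mathbb Eh_Q(x+\zeta(b))$. When all $b_i\ge1$, the perturbation has a density. The maximizer is then almost surely unique, and $\Phi$ is differentiable in $x$. Given the past, the law of $j_t$ is
$$q_t=\nabla_x\Phi(x_t,b_t)\in Q.$$
The next lemma shows that removing one Laplace variable pays for the whole linearization error of an update.

**Lemma 3.1.** If all coordinates of $b$ are positive, then for every $x$, $i$ and $r\in[-1,1]$,
$$\Phi(x+re_i/p_i,\;b-e_i)\le\Phi(x,b)+\langle\nabla_x\Phi(x,b),\,re_i/p_i\rangle.$$

Summing this inequality bounds the regret on the estimates $\hat r_t$. A uniform martingale bound transfers it to the true risks, even though the best comparator depends on the run.

**Lemma 3.2.** If $T\ge9K\ln(4K/\delta)$, then with probability at least $1-3\delta/4$,
$$\max_{q\in Q}\sum_{t=1}^T\langle q-q_t,R(\theta_t)\rangle\le C\sqrt{T\big(W+V\ln(1/\delta)\big)}.$$

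### 3.2 Sample Complexity of `Design-GDRO`

**Theorem 3.3.** For every $Q$, Algorithm 1 returns an $\epsilon$-optimal hypothesis with probability at least $1-\delta$ using
$$O\big(\Gamma/\epsilon^2+K\ln(K/\delta)\big)$$
samples.

A learner is free to choose its allocation of samples and to bias its estimates. The following lemma provides one center $q^\circ$ that defeats both choices. The design $p$ represents the allocation, and $x$ represents the bias.

**Lemma 3.4.** There is $q^\circ\in Q$ such that, for every design $p\ge\bar p/2$ and every $x\in\mathbb R^K$,
$$\Pr\Big(h_{Q-q^\circ}(x+g/\sqrt p)\ge c\sqrt{W+V\ln(1/\delta)}\Big)\ge2\delta.$$

**Theorem 3.5.** There is a universal constant $c>0$ such that, for every $Q$ and every
$$\epsilon\le\frac cK\sqrt{\frac{\Gamma}{\ln(1/\delta)}},\tag{3}$$
we have $N_Q(\epsilon,\delta)\asymp\Gamma/\epsilon^2$. In particular, this holds whenever $\epsilon\le c/K$.

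## 4 Standard GDRO for Any Number of Groups

Now let $Q=\Delta_K$. The next theorem covers all $K$. It also shows that Theorem 3.5 needs some restriction on $\epsilon$.

**Theorem 4.1.** For every $K\ge2$,
$$N_{\Delta_K}(\epsilon,\delta)\asymp\frac{D^2G^2+K\ln\big(\min\{K,DG/\epsilon\}/\delta\big)}{\epsilon^2}.$$

Set $J=\lceil C_0(D^2G^2+\ln(1/\delta))/\epsilon^2\rceil$ for a large universal constant $C_0$. If $K\le(J/\delta)^3$, Theorem 3.3 already gives the upper bound. For the rest of this section, assume $K>(J/\delta)^3$.

### 4.1 A Test with a Reusable First Stage

Let $\Lambda=\ln(32J^2/\delta)$ and $\bar s=\lceil\log_2(1+\ln K)\rceil$. For $s\ge0$, put
$$a_s=2^{-s}\epsilon,\qquad m_s=8^s\lceil8\Lambda/\epsilon^2\rceil.$$
Before optimization starts, draw a holdout set $H_i$ of $m_0$ samples from each group.

A *query* is a pair $(\theta,\tau)$. The *full test* of group $i$ on this query runs stages $s=0,\dots,\bar s$ in order. Stage $0$ uses $H_i$, and stage $s\ge1$ uses $m_s$ fresh samples. A stage passes if its empirical mean of $\ell(\theta,\cdot)$ exceeds $\tau+3a_s/4$. The test rejects at the first failed stage, and accepts if all stages pass.

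The *short test* runs only stage $\bar s$.

> **Algorithm 2: `Scan-GDRO`**
>
> Choose $\theta_1\in\Theta$ and set $\tau_1=1$. For $t=1,\dots,J$:
>
> 1. Test groups $1,2,\dots,K$ in order on $(\theta_t,\tau_t)$ until one is accepted, and *select* that group. Use the short test for groups selected in earlier rounds and the full test for all others.
> 2. If a group is selected, draw a fresh sample from it, apply (1) with $T=J$, and keep the threshold.
> 3. Otherwise the round is *empty*. Keep the hypothesis and set $\tau_{t+1}=\tau_t-\epsilon$.
>
> Return the hypothesis of the last empty round, or $\theta_1$ if there is none.

### 4.2 Sample Complexity of `Scan-GDRO`

The holdout size does not depend on $K$, so many holdouts may be inaccurate. The scans are nevertheless correct with high probability.

**Lemma 4.2.** With probability at least $1-\delta/4$, both of the following hold in every round.

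- If group $i$ is selected, then $R_i(\theta_t)>\tau_t$.
- If the round is empty, then $\mathcal L(\theta_t)<\tau_t+\epsilon$.

**Lemma 4.3.** With probability at least $1-\delta/4$, Algorithm 2 draws at most $CK\Lambda/\epsilon^2$ samples.

**Remark 4.4.** The lower-bound instance for $\beta\ge4$ groups can be padded with groups of zero loss. The result is $(1/2,\beta)$-sparse in the sense of [16] and requires $\Omega(\beta\ln(\min\{\beta,DG/\epsilon\}/\delta)/\epsilon^2)$ samples. The term $\beta\ln(K/\delta)/\epsilon^2$ in [16] is therefore optimal at high precision when $\beta=K^{\Omega(1)}$.

## 5 Conclusion and Future Work

At high precision, the design width and design diameter determine the cost of robustness for every uncertainty set. For standard GDRO we also determined the cost for every number of groups.

Two problems remain open. For general $Q$ outside the range (3), we have no matching bounds. Also, our minimax quantity takes the worst case over the dimension $n$, and we have not determined the exact rate in a fixed dimension.

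## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

Define $\varphi(s)=\mathbb Eh_Q(s_1g_1,\dots,s_Kg_K)$. This function is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each coordinate on $\mathbb R_+^K$, which proves part 1.

We have $w(p)=\varphi(p_1^{-1/2},\dots,p_K^{-1/2})$, and each $p_i^{-1/2}$ is convex. Hence $w$ is convex. The same composition argument shows that $p\mapsto\|x\|_{1/p}$ is convex, so $d$ is convex.

Part 3 is immediate if $Q$ is a singleton. Otherwise $W$ and $V$ are positive, because $\|x\|_{1/p}\ge\|x\|_1$ and $w(p)\ge d(p)/\sqrt{2\pi}$. Choose designs with $w(p^W)^2\le4W/3$ and $d(p^V)^2\le4V/3$. Let $\bar p$ be the average of $p^W$, $p^V$ and the uniform design. It dominates one third of each, so part 1 and the definition of $d$ give the claim. ∎

### A.2 Proof of Proposition 2.4

If $Q$ is permutation invariant, then $w$ and $d$ are convex and symmetric. The uniform design minimizes both, which gives the two formulas.

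**Top-$k$ sets, including the simplex.** Call this set $Q_k$. Then $h_{Q_k}(g)$ is the average of the $k$ largest coordinates of $g$. By Jensen's inequality, for $\lambda>0$,
$$e^{\lambda\mathbb Eh_{Q_k}(g)}\le\frac1k\sum_i\mathbb Ee^{\lambda g_i}=\frac Kk e^{\lambda^2/2}.$$
Thus $\mathbb Eh_{Q_k}(g)\le\sqrt{2\ln(K/k)}$. Taking the largest coordinate in each of $k$ disjoint blocks of size $\lfloor K/k\rfloor\ge2$ gives a matching lower bound. The squared Euclidean diameter of $Q_k$ is $2/k$.

**The $\chi^2$ ball.** Let $u$ be the uniform vector. The set lies in a Euclidean ball of radius $\sqrt{\rho/K}$ around $u$, which gives the upper bounds. It contains $u+\sqrt{\rho/2}\,(Q_{\lfloor K/2\rfloor}-u)$, which gives the lower bounds.

**Monotone weights.** The extreme points are the uniform distributions $q^j$ on $\{1,\dots,j\}$. Take $p_i=1/(iH)$, where $H=\sum_{i\le K}1/i$. Then $\|q^j\|_{1/p}^2\le H$, so $V\le4H$. Lévy's maximal inequality gives
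$$\Pr\Big(\max_{2^s\le j<2^{s+1}}\langle q^j,g/\sqrt p\rangle>u\sqrt H\Big)\le2e^{-u^2/4}.$$
A union bound over the $O(\ln K)$ values of $s$ yields $W\le CH\ln\ln K$.

For the lower bounds, fix any design $p$ and let $m=\lfloor\log_4K\rfloor\ge3$. At least half of the blocks $B_s=(4^{s-1},4^s]$, $1\le s\le m$, satisfy $p(B_s)\le2/m$. For two such indices $s'<s$, Cauchy–Schwarz on $B_s$ gives
$$\|q^{4^s}-q^{4^{s'}}\|_{1/p}^2\ge\frac{(3/4)^2}{p(B_s)}\ge cm.$$
Hence $d(p)^2\ge cm$, and Sudakov's minoration gives $w(p)^2\ge cm\ln m$. ∎

## B Proofs for Section 3

We use three published inequalities. In the first two, $X_t$ is a square-integrable martingale difference sequence and $v_t$ is its conditional variance.

**(F1) Freedman [8].** If $|X_t|\le B$ and $\sum_tv_t\le v$, then with probability at least $1-\delta$,
$$\sum_tX_t\le\sqrt{2v\ln(1/\delta)}+B\ln(1/\delta).$$

**(F2) Bercu and Touati [3, Theorem 2.1].** For $u,v>0$,
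$$\Pr\Big(\Big|\sum_tX_t\Big|\ge u,\ \sum_t(X_t^2+v_t)\le v\Big)\le2e^{-u^2/(2v)}.$$

**(F3) Talagrand's comparison inequality [21; 22, Sections 8.5–8.6].** Let $A\subset\mathbb R^K$ be compact. Let $(Z_a)_{a\in A}$ have continuous paths and satisfy $\Pr(|Z_a-Z_{a'}|>u\|a-a'\|_2)\le2e^{-u^2/2}$ for all $a,a'$ and $u>0$. Then with probability at least $1-\delta$,
$$\sup_{a,a'}|Z_a-Z_{a'}|\le C\Big(\mathbb Eh_A(g)+\mathrm{diam}_2(A)\sqrt{\ln(2/\delta)}\Big).$$

### B.1 Proof of Lemma 3.1

The function $f(u)=\Phi(x+ue_i/p_i,b-e_i)$ is convex and Lipschitz. If $X$ is a standard Laplace variable, then $\Phi(x+ve_i/p_i,b)=\mathbb Ef(v+X)$. Differentiating at $v=0$ and integrating by parts gives
$$\frac{\partial_i\Phi(x,b)}{p_i}=\mathbb Ef'(X)=\mathbb E[f(X)\,\mathrm{sgn}X].$$
The right side of the lemma therefore equals $\mathbb E[f(X)(1+r\,\mathrm{sgn}X)]$.

For $|r|\le1$, the function $(1+r\,\mathrm{sgn}\,u)e^{-|u|}/2$ is a probability density with mean $r$. By Jensen's inequality, the expectation is at least $f(r)$, which is the left side of the lemma. ∎

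### B.2 Proof of Lemma 3.2

Write $r_t=R(\theta_t)$, which is the conditional mean of $\hat r_t$. Let $T_i$ count the rounds with $i_t=i$, and let $\mathcal E$ be the event that $T_i\le2Tp_i$ for all $i$. Since $Tp_i\ge3\ln(4K/\delta)$, a Chernoff bound gives $\Pr(\mathcal E^c)\le\delta/4$.

Fix $q'\in Q$. For every $q\in Q$,
$$\sum_t\langle q-q_t,r_t\rangle=\underbrace{\sum_t\langle q-q_t,\hat r_t\rangle}_{(A)}+\underbrace{\sum_t\langle q-q',r_t-\hat r_t\rangle}_{(B)}+\underbrace{\sum_t\langle q'-q_t,r_t-\hat r_t\rangle}_{(C)}.$$

**Term (A).** On $\mathcal E$ we have $b_{t+1}=b_t-e_{i_t}$ in every round. Jensen's inequality and Lemma 3.1 give
$$h_Q(x_{T+1})\le\Phi(x_{T+1},b_{T+1})\le\Phi(0,b_1)+\sum_t\langle q_t,\hat r_t\rangle.$$
Thus $(A)\le\Phi(0,b_1)$ for all $q$.

A sum of $b_{1,i}$ Laplace variables has the law of $\sqrt{2U_i}\,g_i$, where $U_i\sim\mathrm{Gamma}(b_{1,i},1)$ is independent of $g_i$. Put $U=\max_iU_i/b_{1,i}$. We have $\mathbb Ee^{U_i/2}=2^{b_{1,i}}$ and $b_{1,i}\ge6\ln(4K)$. Hence, for $u\ge3$,
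$$\Pr(U\ge u)\le\sum_ie^{-ub_{1,i}/4}\le e^{-u},$$
and so $\mathbb EU\le4$.

Since $b_{1,i}\le4Tp_i$, the conditional variance of $\zeta_i(b_1)$ given the Gamma variables is at most $8UT/p_i$. Lemma 2.3 yields
$$\Phi(0,b_1)\le\mathbb E\sqrt{8UT}\;w(p)\le6\sqrt T\,w(p).$$

**Term (B).** Fix $y\in\mathbb R^K$ and let $X_t=\langle y,r_t-\hat r_t\rangle$. Its conditional variance is at most $\|y\|_{1/p}^2$. Also $\langle y,r_t\rangle^2\le\|y\|_1^2\le\|y\|_{1/p}^2$. On $\mathcal E$,
$$\sum_t\langle y,\hat r_t\rangle^2\le\sum_iT_iy_i^2/p_i^2\le2T\|y\|_{1/p}^2.$$
Consequently $\sum_t(X_t^2+v_t)\le7T\|y\|_{1/p}^2$ on $\mathcal E$.

By (F2), the process $\mathbf 1_{\mathcal E}\sum_t\langle q,r_t-\hat r_t\rangle$, indexed by $a=\sqrt{7T}\,q/\sqrt p$, satisfies the hypothesis of (F3). So on $\mathcal E$, outside an event of probability $\delta/4$, every $q\in Q$ satisfies
$$(B)\le C\sqrt T\big(w(p)+d(p)\sqrt{\ln(1/\delta)}\big).$$

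**Term (C).** The summands are martingale differences with conditional variance at most $d(p)^2$. Since $p_i\ge1/(3K)$, they are bounded by $2\sqrt{3K}\,d(p)$. By (F1) and $T\ge K\ln(4/\delta)$, with probability at least $1-\delta/4$,
$$(C)\le C\,d(p)\sqrt{T\ln(1/\delta)}.$$

Adding the three bounds and using Lemma 2.3(3) completes the proof. ∎

### B.3 Proof of Theorem 3.3

Let $T\ge9K\ln(4K/\delta)$. By convexity of the risks and the inequality $\langle q_t,R(\theta^*)\rangle\le\mathcal L(\theta^*)$,
$$T\,\mathrm{err}(\bar\theta)\le\max_{q\in Q}\sum_t\langle q-q_t,R(\theta_t)\rangle+\sum_t\langle q_t,R(\theta_t)-R(\theta^*)\rangle.$$
Lemma 3.2 and (2) bound the right side by $C\sqrt{T\Gamma}$ with probability at least $1-\delta$. It suffices to also take $T\ge C^2\Gamma/\epsilon^2$. The algorithm draws $2T$ samples. ∎

### B.4 Proof of Lemma 3.4

The claim is trivial for a singleton, so assume $W,V>0$. Let $P=\{p\in\Delta_K:p\ge\bar p/2\}$, which is compact and convex. Write $F=h_{Q-q^\circ}(x+g/\sqrt p)$.

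**Case 1: $W\ge64V\ln(1/\delta)$.** Let $p^*$ minimize $w$ on $P$. Let $q^*(g)$ be the almost surely unique maximizer of $\langle q,g/\sqrt{p^*}\rangle$ over $Q$. Define
$$q^\circ=\mathbb Eq^*(g),\qquad \alpha_i=\mathbb E[q_i^*(g)g_i],\qquad\psi(p)=\sum_i\frac{\alpha_i}{\sqrt{p_i}}.$$

By dominated convergence, the function $\varphi$ of Appendix A.1 is differentiable at $(p^*)^{-1/2}$ with gradient $\alpha$. Its monotonicity gives $\alpha_i\ge0$, so $\psi$ is convex. The functions $\psi$ and $w$ have the same value and gradient at $p^*$. By first-order optimality, $p^*$ also minimizes $\psi$ on $P$. Hence, for all $p\in P$ and all $x$,
$$\mathbb EF\ge\mathbb E\langle q^*(g)-q^\circ,\,x+g/\sqrt p\rangle=\psi(p)\ge w(p^*)\ge\sqrt W.$$

As a function of $g$, $F$ is Lipschitz with constant at most $d(p)\le\sqrt2\,d(\bar p)\le\sqrt{8V}$. The Gaussian Poincaré inequality gives $\mathrm{Var}F\le8V$. By Chebyshev's inequality,
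$$\Pr(F<\sqrt W/2)\le32V/W\le1/2.$$
This proves the lemma in Case 1.

**Case 2: $W<64V\ln(1/\delta)$.** For a probability measure $\nu$ on $Q\times Q$, the quantity $\mathbb E_\nu\|q-q'\|_{1/p}$ is continuous, linear in $\nu$ and convex in $p\in P$. Its maximum over $\nu$ is $d(p)\ge\sqrt V$. The minimax theorem gives a single $\nu$ such that
$$\mathbb E_\nu\|q-q'\|_{1/p}\ge\sqrt V\quad\text{for all }p\in P.$$

Let $\bar\nu$ be the average of the two marginals of $\nu$, and let $q^\circ$ be its mean. The triangle inequality gives $\mathbb E_{\bar\nu}\|q-q^\circ\|_{1/p}\ge\sqrt V/2$.

Choose $z$ with $\Pr(g_1\ge z)=2\delta$, so that $z\ge c\sqrt{\ln(1/\delta)}$. Since $\mathbb E_{\bar\nu}\langle q-q^\circ,x\rangle=0$, some $q\in Q$ satisfies
$$\langle q-q^\circ,x\rangle+z\|q-q^\circ\|_{1/p}\ge z\sqrt V/2.$$
For this $q$, the Gaussian variable $\langle q-q^\circ,x+g/\sqrt p\rangle$ is at least $z\sqrt V/2$ with probability at least $2\delta$. It is a lower bound on $F$, which completes the proof. ∎

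### B.5 The Single-Distribution Lower Bound

The following bound is standard. We include its proof because our losses must stay in $[0,1]$.

**Lemma B.1.** For every $Q$, $N_Q(\epsilon,\delta)\ge c(D^2G^2+\ln(1/\delta))/\epsilon^2$.

*Proof.* Let $n=\lfloor D^2G^2\rfloor$, $\Theta=[-D/\sqrt n,D/\sqrt n]^n$ and $u=\sqrt n\,\theta/D$. For $j\in[n]$ and $y\in\{\pm1\}$, let $\ell(\theta,(j,y))=(1+yu_j)/2$. Assumption 2.1 holds.

Give all groups the same distribution, in which $j$ is uniform and $\mathbb E[y\mid j]=\gamma v_j$. Here $\gamma=16\epsilon$ and $v\in\{\pm1\}^n$ is unknown. Then
$$\mathrm{err}(\theta)=\frac\gamma{2n}\sum_j(1+v_ju_j)\in[0,\gamma].$$

With $T$ samples, the transcript laws for two vectors $v$ differing in one coordinate have KL divergence at most $3T\gamma^2/n$. If $T\le n/(6\gamma^2)$, their total variation distance is at most $1/2$. For uniformly random $v$, this gives $\mathbb E[v_j\hat u_j]\ge-1/2$, and hence $\mathbb E\,\mathrm{err}\ge\gamma/4$. It follows that $\Pr(\mathrm{err}>\epsilon)\ge3/16>\delta$.

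For the confidence term, compare $v=\mathbf 1$ with $v=-\mathbf 1$. No hypothesis is $\epsilon$-optimal for both, and the KL divergence is at most $3T\gamma^2$. The Bretagnolle–Huber inequality forces $3T\gamma^2\ge\ln(1/(4\delta))$. ∎

### B.6 Proof of Theorem 3.5

Condition (3) implies $K\ln(K/\delta)\le C\Gamma/\epsilon^2$, so Theorem 3.3 gives the upper bound.

Put $\Gamma'=W+V\ln(1/\delta)$. If $\Gamma'\le\Gamma/2$, Lemma B.1 gives the lower bound. Assume from now on that $\Gamma'>\Gamma/2$. In particular, $\Gamma'\ge\ln(1/\delta)$.

**The instances.** Take $q^\circ$ from Lemma 3.4, and let $\Theta$ be the ball of radius $D$ in $\mathbb R^K$. For an unknown $\mu\in\mathbb R^K$, a sample from group $i$ is $(i,y)$ with $y\sim\mathcal N(\mu_i,1)$. Define
$$\ell(\theta,(i,y))=\frac12+\frac{\sin y}4+\frac{\theta_i-\langle q^\circ,\theta\rangle}{8D}.$$
Since $\|e_i-q^\circ\|_2\le\sqrt2$ and $DG\ge1$, this loss takes values in $[0,1]$ and satisfies Assumption 2.1.

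Let $\kappa=e^{-1/2}/4$, and apply $\sin$ to vectors coordinatewise. Using $\mathbb E\sin y=e^{-1/2}\sin\mu_i$ and $\sum_iq_i=1$, we obtain
$$\mathcal L(\theta)=\frac12+\kappa\langle q^\circ,\sin\mu\rangle+h_{Q-q^\circ}\Big(\kappa\sin\mu+\frac\theta{8D}\Big).$$
The last term is nonnegative. It vanishes at $\theta=-8D\kappa\sin\mu$, which lies in $\Theta$ if $\|\mu\|_2\le1/2$. In that case, with $\hat x=\hat\theta/(8D\kappa)$,
$$\mathrm{err}(\hat\theta)=\kappa\,h_{Q-q^\circ}(\sin\mu+\hat x)\ge\kappa\Big(h_{Q-q^\circ}(\mu+\hat x)-\frac{\|\mu\|_\infty^3}3\Big).\tag{4}$$
The inequality uses $|\sin u-u|\le|u|^3/6$ and $\|q-q^\circ\|_1\le2$.

**The posterior.** Consider any learner that draws $T\ge C_1K^2\ln(1/\delta)$ samples, where $C_1$ is a large constant. A learner that stops early can be padded with unused samples. Draw the $\mu_i$ independently from $\mathcal N(0,1/(T\bar p_i))$.

Condition on the learner's random seed and its transcript, and let $T_i$ be the number of samples from group $i$. The sampling rule depends on $\mu$ only through past observations. The posterior therefore has independent Gaussian coordinates with precisions
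$$T\bar p_i+T_i=2Tp_i,\qquad\text{where }p_i=\frac{\bar p_i+T_i/T}2.$$
The vector $p$ is a design with $p\ge\bar p/2$.

Conditionally, $\sqrt{2T}(\mu+\hat x)$ has the law of $x+g/\sqrt p$ for a fixed vector $x$. Applying Lemma 3.4 and averaging over transcripts gives
$$\Pr\Big(h_{Q-q^\circ}(\mu+\hat x)\ge c_1\sqrt{\Gamma'/T}\Big)\ge2\delta\tag{5}$$
for a universal constant $c_1>0$.

**The remainder.** Each $\mu_i$ has prior variance at most $3K/T$. By Gaussian tail bounds, with probability at least $1-\delta/2$ both
$$\|\mu\|_2^2\le\frac{CK^2\ln(1/\delta)}T\le\frac C{C_1}$$
and
$$\|\mu\|_\infty^3\le\Big(\frac{CK\ln(2K)\ln(1/\delta)}T\Big)^{3/2}\le\frac C{C_1}\sqrt{\frac{\Gamma'}T}$$
hold. The last step uses $(K\ln(2K))^{3/2}\le CK^2$ and $\Gamma'\ge\ln(1/\delta)$.

For large enough $C_1$, (4) and (5) now show that $\mathrm{err}(\hat\theta)\ge c_2\sqrt{\Gamma'/T}$ with probability at least $3\delta/2$, where $c_2=\kappa c_1/2$. This probability is an average over $\mu$, so the same bound holds for some fixed $\mu$.

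Finally, take $T=\lfloor c_2^2\Gamma'/(2\epsilon^2)\rfloor$. If the constant in (3) is small enough, then $T\ge C_1K^2\ln(1/\delta)$. Since $c_2\sqrt{\Gamma'/T}>\epsilon$, we conclude that $N_Q(\epsilon,\delta)>T$. ∎

## C Proofs for Section 4

We begin with two observations.

**Errors of one stage.** Consider a query that is independent of the samples used in stage $s$. Put $r=R_i(\theta)-\tau$ and $\pi_s=e^{-2^s\Lambda}$. The offset $3a_s/4$ is at distance $a_s/4$ from both $a_s$ and $a_{s+1}$. Hoeffding's inequality gives
$$r\ge a_s\ \Rightarrow\ \Pr(\text{stage $s$ fails})\le\pi_s,\qquad r\le a_{s+1}\ \Rightarrow\ \Pr(\text{stage $s$ passes})\le\pi_s.\tag{6}$$
Also $\sum_s\pi_s\le2e^{-\Lambda}$ and $\pi_{\bar s}\le e^{-\Lambda}/K$.

**Removing a group.** Draw in advance the test samples for every group, round and stage, and a separate gradient sample for every group and round. Let $\omega_i$ consist of $H_i$ and all other test samples of group $i$.

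The *run without $i$* is Algorithm 2 with group $i$ skipped in every scan. It is independent of $\omega_i$. Skipping a group that is not selected does not change the outcome of a scan. By induction on the round:

> (★) The real run and the run without $i$ make the same selections before $i$ is first selected. They make the same queries up to and including that round.

### C.1 Proof of Lemma 4.2

Stage $\bar s$ always uses fresh samples and is executed at most $JK$ times. By (6), outside an event of probability $Je^{-\Lambda}\le\delta/32$, it never passes when $r\le0$ and never fails when $r\ge\epsilon$. This proves the first assertion. It also shows that, in an empty round, every previously selected group has risk below $\tau_t+\epsilon$.

It remains to handle groups that have not yet been selected. Call round $t$ of the run without $i$ *critical* if $R_i(\theta_t)\ge\tau_t+\epsilon$ in that run. Define two events:

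- $A_i$: some critical round of the run without $i$ is empty.
- $B_i$: in some critical round, the full test of $i$, evaluated with $\omega_i$ on that round's query, would reject.

Condition on all randomness except $\omega_i$. This determines $A_i$ and the queries of the run without $i$. By (6), the conditional probability of $B_i$ is at most $\pi:=2Je^{-\Lambda}\le1/2$.

On $A_i\setminus B_i$, the real run selects $i$ at some time. Otherwise, by (★), the two runs would coincide throughout. The real run would then have an empty critical round in which the test of $i$ accepts, which is impossible.

The real run selects at most $J$ groups. Therefore
$$(1-\pi)\sum_i\Pr(A_i)\le\sum_i\Pr(i\text{ is ever selected})\le J.$$

Now suppose the real run has an empty round in which a group $i$, not yet selected, has risk at least $\tau_t+\epsilon$. By (★), the event $A_i\cap B_i$ occurs. The probability that this happens for any group is at most
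$$\pi\sum_i\Pr(A_i)\le\frac{\pi J}{1-\pi}\le4J^2e^{-\Lambda}=\frac\delta8.$$
The total failure probability is less than $\delta/4$. ∎

### C.2 Proof of Lemma 4.3

The holdouts and gradient steps use at most $Km_0+J$ samples. Short tests use at most $J^2m_{\bar s}$ samples. We divide the executions of stages $s\ge1$ in full tests into two kinds.

**Executions with $r\le a_s$.** Such an execution requires stage $s-1$ to have passed. For a given round and group, this has probability at most $\pi_{s-1}$ by (6). When $s\ge2$, (6) applies because stage $s-1$ uses fresh samples. When $s=1$, it applies because (★) identifies the query with that of the run without $i$, which is independent of $H_i$.

The expected cost of these executions is at most
$$JK\sum_{s\ge1}m_s\pi_{s-1}\le CJKm_0e^{-\Lambda}\le C\delta Km_0.$$

**Executions with $r>a_s$.** Once a test first enters such a stage, all its remaining stages use fresh samples and satisfy the first condition in (6). Given the past, the test then accepts with probability at least $1/2$. At most $J$ tests accept in the whole run, so the expected number of tests entering such a stage is at most $2J$. Each costs at most $2m_{\bar s}$ samples.

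We have $m_{\bar s}\le Cm_0\ln^3K$, and $K>(J/\delta)^3$ gives $J^2\le\delta^2K^{2/3}$. The expected number of fresh test samples is therefore at most
$$Cm_0(\delta K+J^2\ln^3K)\le C\delta Km_0.$$
Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 4.1: Upper Bound

Note that $\ln(J/\delta)\asymp\ln(DG/(\epsilon\delta))$. If $K\le(J/\delta)^3$, then
$$\ln(K/\delta)\asymp\ln(\min\{K,DG/\epsilon\}/\delta).$$
In this case Theorem 3.3 and Proposition 2.4 give the bound.

Otherwise, run Algorithm 2. The conclusions of (2), Lemma 4.2 and Lemma 4.3 hold together with probability at least $1-\delta$. Work on this event, and let $\tau=\tau_{J+1}$ be the final threshold. By Lemma 4.2, the output satisfies $\mathcal L(\hat\theta)\le\tau+2\epsilon$. This also holds if no round is empty, because then $\tau=1$.

An empty round requires $\tau_t>-\epsilon$, so there are at most $1/\epsilon+2\le J/2$ empty rounds. In every other round, the selected group $i$ satisfies
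$$R_i(\theta_t)-R_i(\theta^*)>\tau_t-\mathcal L(\theta^*)\ge\tau-\mathcal L(\theta^*).$$
By (2) and the choice of $C_0$, the left sides sum to at most $\epsilon J/2$. Hence $\tau\le\mathcal L(\theta^*)+\epsilon$, and $\mathrm{err}(\hat\theta)\le3\epsilon$.

To make the sample budget deterministic, abort if the bound of Lemma 4.3 would be exceeded. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

### C.4 Proof of Theorem 4.1: Lower Bound

Lemma B.1 supplies the $D^2G^2/\epsilon^2$ term and handles $K<4$. Assume $K\ge4$.

**The instances.** Put $\gamma=2\epsilon$ and
$$s=\min\{\lfloor K/4\rfloor,\lfloor(DG/\gamma)^2\rfloor\}\ge1.$$
Divide $K'=4s\lfloor K/(4s)\rfloor\ge K/2$ of the groups into $4s$ equal blocks, and let $j(i)$ be the block of group $i$. The remaining groups have loss zero. Define
$$\Theta=\Big\{u/G:\ u\in[0,\gamma]^{4s},\ \sum_ju_j\le s\gamma\Big\}.$$
Its elements have norm at most $\gamma\sqrt s/G\le D$.

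A sample from group $i\in[K']$ is $(i,y)$ with $y\in\{0,1\}$, and its loss is $(1+y)/2-G\theta_{j(i)}$. For each $S\subseteq[K']$ with $|S|\le s$, define an instance in which $y$ has mean $1/2+2\gamma\mathbf 1\{i\in S\}$. Writing $u=G\theta$, its risks are
$$R_i(\theta)=\tfrac34+\gamma\mathbf 1\{i\in S\}-u_{j(i)}.$$

Setting $u_j=\gamma$ on the blocks that meet $S$, and $u_j=0$ elsewhere, shows that $\mathcal L(\theta^*)\le3/4$. Say that a hypothesis *covers* group $i$ if $u_{j(i)}\ge\gamma/2$. Every $\epsilon$-optimal hypothesis covers all of $S$. Every hypothesis covers at most $2s$ blocks, and hence at most $K'/2$ groups.

**Change of measure.** Fix a learner that uses at most $T$ samples and fails with probability at most $\delta$. Let $\mathbb P_S$ be the law of its transcript and output on instance $S$. Choose $S$ uniformly among sets of size $s-1$, and choose $i$ uniformly in $[K']\setminus S$. Let $E_{S,i}$ be the event that the output covers all of $S$ but does not cover $i$.

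Under $\mathbb P_S$, a successful output leaves at least $K'/2$ groups outside $S$ uncovered. Thus
$$a:=\mathbb E_{S,i}\,\mathbb P_S(E_{S,i})\ge\frac{1-\delta}2\ge\frac13.$$

For a fixed set $S'$ of size $s$, the events $E_{S'\setminus\{i\},i}$ with $i\in S'$ are disjoint. Each of them implies failure on instance $S'$. Thus
$$b:=\mathbb E_{S,i}\,\mathbb P_{S\cup\{i\}}(E_{S,i})\le\frac\delta s.$$

Write $\mathrm{kl}$ for binary relative entropy, and note that $\mathrm{kl}(1/2,1/2+2\gamma)\le16\gamma^2$. By the chain rule, $\mathrm{KL}(\mathbb P_S\|\mathbb P_{S\cup\{i\}})$ is at most $16\gamma^2$ times the expected number of samples from group $i$ under $\mathbb P_S$. Averaging, and then using data processing and joint convexity, gives
$$\frac{16\gamma^2T}{K'-s+1}\ge\mathbb E_{S,i}\,\mathrm{KL}(\mathbb P_S\|\mathbb P_{S\cup\{i\}})\ge\mathrm{kl}(a,b)\ge\frac13\ln\frac s\delta-\ln2.$$

Finally, $K'-s+1\ge3K/8$ and $s\ge\min\{K,DG/\epsilon\}/8$. For $\delta$ below a universal constant, it follows that
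$$T\ge\frac{cK\ln(\min\{K,DG/\epsilon\}/\delta)}{\epsilon^2}.$$
Together with Lemma B.1, this proves the theorem. ∎
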